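# Non-computable equilibrium prices in infinite horizon models of resource management

Claude

*Autonomous unpublished manuscript*

Keywords: *Optimization, resource management, equilibrium prices, computability.*

We consider discounted problems of Bolza type whose periods are uniformly bounded rational linear programs. Under a strict feasibility condition, Flåm (1983) proved that equilibrium prices exist. Within this class we construct a computable model with two stocks, and a stationary model with six, in which no equilibrium price regime is computable. Given any effectively summable tolerances, the models can be chosen so that every computable price sequence infinitely often leaves a short-sighted manager a current value gain above the tolerance. Conversely, computable positive tolerances with a divergent sum can always be met. With one stock, exact prices can always be computed from the data, by an algorithm that may depend on the model.

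## 1. Introduction

Fix a rational discount factor $0<\delta<1$ and consider the problem

$$(P)\quad \text{minimize } L(x)=\sum_{t=1}^\infty \delta^t l_t(x_{t-1},x_t)$$

over bounded sequences $x=(x_t)_{t\ge0}$ in $R^n$. We write $|\cdot|$ for the maximum norm and $|\cdot|_1$ for the sum norm.

We call (P) an *LP-model* if each $l_t$ is a maximum of finitely many rational affine functions on a rational polytope, is $+\infty$ elsewhere, and there are rationals $B,\rho>0$ such that:

(A1) $|y|\le B$ and $|l_t(y)|\le B$ whenever $l_t(y)<\infty$.

(A2) For some optimal $x$, every $l_t$ is finite within distance $\rho$ of $(x_{t-1},x_t)$.

Let $x$ be feasible and let $P=(P_t)$ be current value prices, with $P_0=0$. Put $y_t=(x_{t-1},x_t)$ and $q_t=(-P_{t-1}/\delta,P_t)$. With $l_t^*$ the conjugate of $l_t$, define

$$g_t(P)=l_t(y_t)-q_t\cdot y_t+l_t^*(q_t)\ \ge 0. \tag{1}$$

This is the most that a short-sighted manager can add to profit plus capital gain in period $t$ by leaving $x$.

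For LP-models, Theorems 1 and 2 of Flåm (1983) give the following. There is a bounded $P$ with $g_t(P)=0$ for all $t$ and every optimal $x$. Such a $P$ is an *equilibrium price regime*. Conversely, if $g_t(P)=0$ for all $t$, with $x$ feasible and $P$ bounded, then $x$ is optimal and $P$ is an equilibrium price regime. From now on $x$ in (1) is optimal.

Flåm recommends these prices for computation and planning, because they split (P) into one-period problems. We ask how far his existence theorem can be made constructive.

A *rule* receives integers $t,k$, reads $l_1,l_2,\dots$ in order, and may at some point stop and return a rational vector. It acts only on what it has read, but it may read arbitrarily far ahead. It *generates* $P$ if for all $t,k$ it stops with a vector within $2^{-k}$ of $P_t$. An *algorithm* is a rule carried out by a Turing machine. If the model is computable, meaning that a machine can print $l_1,l_2,\dots$ exactly, then algorithms generate precisely the computable sequences. Positive numbers $\eta_t$ are *effectively summable* if from $k$ one can compute a date beyond which their sum is at most $2^{-k}$.

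The paper is arranged as follows. Section 2 describes a fishery with two stocks. In § 3 we prove that, for any summable $\eta_t>0$, a single instance prevents countably many given rules from achieving $g_t=O(\eta_t)$. Section 4 gives a stationary example against all algorithms, for effectively summable $\eta_t$. In § 5 we show that neither summability nor the second stock can be dispensed with. Section 6 interprets the results and § 7 relates them to earlier work.

## 2. A fisheries model

Number the stocks 0 and 1. Let $S=[0,1]^2$ and $\mathbf 1=(1,1)$. For $Q=(Q^0,Q^1)$ put

$$A_0Q=\tfrac1{10}(8+Q^0,\ 3-2Q^0+Q^1),$$

and let $A_1Q$ be $A_0Q$ with its coordinates exchanged. The inverses $E_b=A_b^{-1}$ are

$$E_0Q=(10Q^0-8,\ 20Q^0+10Q^1-19),\qquad E_1Q=E_0(Q^1,Q^0).$$

The maps $E_b$ preserve the coordinatewise order and have Lipschitz constant 30. The maps $A_b$ have Lipschitz constant $0.3$. Furthermore,

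$$Q\in A_bS\ \Longrightarrow\ 0.8\le Q^b\le0.9,\quad 0.1\le Q^{1-b}\le0.4,\quad E_{1-b}Q\le-2\cdot\mathbf 1. \tag{2}$$

There are four types of period: *waiting* ($w$), *opening* ($o$), and *closing* ($b=0,1$). Each type has a polytope of pairs $(Q,Q')\in S\times S$:

$$G_w=\{Q'\le Q\},\qquad G_o=\{E_0Q'\le Q,\ E_1Q'\le Q\},\qquad G_b=\{Q'\le E_bQ\}.$$

The cost of a period of type $\omega$ is

$$l^\omega(z,z')=\max_{(Q,Q')\in G_\omega}\,(Q'\cdot z'-\delta^{-1}Q\cdot z)\quad\text{if }|z|,|z'|\le1,$$

and $+\infty$ otherwise.

In fisheries terms the escapement is $X_t=x_t+\mathbf 1$, recruitment is constant and equal to $(2,2)$, and the catch is $c_t=(2,2)-X_t$. The profit is

$$\min_{(Q,Q')\in G_\omega}\{\delta^{-1}Q\cdot(X_{t-1}-\mathbf 1)+Q'\cdot(c_t-\mathbf 1)\}.$$

It is the value of a linear program, and it is concave and non-decreasing in both stock and catch.

A *calendar* is a sequence of types $(\omega_t)_{t\ge2}$ in which no initial segment has more closings than openings. It defines a model with $l_t=l^{\omega_t}$ for $t\ge2$ and $l_1(y)=|y|_1$ on $|y|\le1$. The first period serves only to set the initial stock.

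Openings and closings are matched like brackets: a closing period closes the latest opening date that is still open. A date closed by a period of type $b$ receives the *label* $b$. Some dates may stay open for ever. Let $h_t$ be the number of dates open after period $t$.

**Lemma 1**

For every calendar there is a sequence $P^*$ with $(P^*_{t-1},P^*_t)\in\operatorname{int}G_{\omega_t}$ for all $t\ge2$. The model is an LP-model, and $x=0$ is its only optimal trajectory.

*Proof*

Let $F_t$ be the identity at a waiting date, $E_b$ at a closing date of type $b$, and $A_b$ at an opening date with label $b$. Use $A_0$ at dates that are never closed.

In $F_t\circ\dots\circ F_{r+1}$ the matched pairs cancel. What remains is at most $h_r\le r$ maps $E_b$, followed by maps $A_b$. The composite therefore has Lipschitz constant at most $30^r$. For $r=1$ only maps $A_b$ remain. Hence the orbit $\bar P_t=F_t\bar P_{t-1}$ of $\bar P_1=(\frac12,\frac12)$ stays in $[0.1,0.9]^2$.

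Put $P_1^*=\bar P_1$ and $P^*_t=F_tP^*_{t-1}-10^{-2}60^{-t}\mathbf 1$. Then

$$|P^*_t-\bar P_t|\le10^{-2}\sum_{r\ge2}2^{-r}<0.01,$$

so $P_t^*\in\operatorname{int}S$. At an opening date with $F_t=A_b$, (2) gives $E_{1-b}P_t^*\le-1.7\cdot\mathbf 1<P^*_{t-1}$. The subtracted term makes all other inequalities strict.

With these prices, $l_t(y)-q_t\cdot y>0$ for all $y\ne0$ and $t\ge1$. For any $x$ and $P$ we have

$$\sum_{t=1}^T\delta^tq_t\cdot y_t=\delta^TP_T\cdot x_T. \tag{3}$$

Letting $T\to\infty$ gives $L(x)>0=L(0)$ for $x\neq0$. Conditions (A1) and (A2) are now clear. Q.E.D.

## 3. The lower bound

We first show that a label determines which stock is the more valuable one at the opening date, however late the closing comes.

**Lemma 2**

Let $P$ be any price sequence and put $\varepsilon_s=\sum_{r\ge s}30^{h_r+2}g_r(P)$. If date $s$ has label $b$, then

$$P_s^b-P_s^{1-b}\ge0.4-\varepsilon_s.$$

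*Proof*

Write $g_t=g_t(P)$. For $t\ge2$ the minimax theorem gives

$$g_t=\min_{(Q,Q')\in G_{\omega_t}}\{\delta^{-1}|P_{t-1}-Q|_1+|P_t-Q'|_1\}.$$

Thus the following inequalities hold with an error of at most $30g_t$ in each coordinate:

- waiting: $P_t\le P_{t-1}$;
- opening: $E_bP_t\le P_{t-1}$ and $E_bP_t\le\mathbf 1$, for both $b$;
- closing of type $b$: $P_t\le E_bP_{t-1}$ and $0\le E_bP_{t-1}$.

Call the stretch $i+1,\dots,j$ balanced if all its openings and closings are matched within it. For such a stretch we claim

$$P_j\le P_i+\sum_{r=i+1}^j30^{k_r+1}g_r\,\mathbf 1, \tag{4}$$

where $k_r\le h_r$ counts the matched pairs of the stretch that strictly enclose $r$.

The claim holds for an empty stretch and for one waiting period, and it is preserved under concatenation. It remains to treat the case where $j$, of type $b$, closes $i+1$. By induction $P_{j-1}\le P_{i+1}+e\mathbf 1$, with $e$ the sum in (4) for the inner stretch. Then

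$$P_j\le E_bP_{j-1}+30g_j\mathbf 1\le E_bP_{i+1}+30(e+g_j)\mathbf 1\le P_i+30(g_{i+1}+e+g_j)\mathbf 1,$$

which is (4).

Now let $t$ close $s$. Apply (4) to $s+1,\dots,t-1$ and use $E_bP_{t-1}\ge-30g_t\mathbf 1$. This yields $E_bP_s\ge-\varepsilon_s\mathbf 1$. The opening at $s$ yields $E_bP_s\le(1+\varepsilon_s)\mathbf 1$. Hence $P_s$ lies within $0.3\varepsilon_s$ of $A_bS$, and (2) completes the proof. Q.E.D.

**Theorem 1**

Let $\eta_t>0$ with $\sum\eta_t<\infty$, and let a countable family of rules be given. There is a calendar in whose model every sequence $P$ generated by a rule of the family has these properties:

(i) $\limsup_{t\to\infty}g_t(P)/\eta_t=\infty$.

(ii) There are infinitely many dates $s$ at which $|P_s-P'_s|>1/8$ for every equilibrium price regime $P'$.

If $(\eta_t)$ is effectively summable and the family consists of all algorithms, the calendar can be taken computable.

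*Proof*

List the rules as $\Phi_1,\Phi_2,\dots$, each of them infinitely often. The *guess* of a rule about date $s$ is the index of the larger coordinate of its output for $(t,k)=(s,4)$, with ties going to 0. Choose dates $N_1<N_2<\dots$ such that $\sum_{t\ge N_k}\eta_t\le60^{-k}$.

We build the calendar in stages, marking indices as we go. At a given stage let $s_1<\dots<s_k$ be the open dates.

(a) Suppose that, for some unmarked $e\le k$, the data built so far suffice for $\Phi_e$ to make its guess about $s_e$. Take the least such $e$ and mark it. Append $k-e$ closings of type 0. Then close $s_e$ with the label opposite to the guess.

(b) Otherwise append one period. It is an opening if its date is at least $N_{k+1}$, and a waiting period if not.

By construction,

$$h_t=k\ge1\ \Longrightarrow\ t\ge N_k,\qquad\text{and hence}\qquad\sum_t30^{h_t}\eta_t<\infty. \tag{5}$$

Suppose $\Phi_e$ generates a sequence in the resulting model, but $e$ is never marked. Each index is marked at most once, so after some stage no index up to $e$ is marked. Thereafter only (b) applies while $k<e$, so $k$ reaches $e$. From then on $s_e$ never changes. The rule needs only finitely many data to guess about $s_e$, so (a) eventually marks $e$. This is a contradiction.

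Every rule is listed infinitely often, and no date is closed twice. Thus every $P$ generated by a rule of the family satisfies

$$P_s^b-P_s^{1-b}\le1/8\quad\text{at infinitely many labelled dates }s, \tag{6}$$

where $b$ is the label of $s$.

If $g_t(P)=O(\eta_t)$, then $\varepsilon_s\to0$ by (5), and Lemma 2 contradicts (6). This proves (i). An equilibrium price regime has $\varepsilon_s=0$, and $0.4-1/8>1/4$. This proves (ii).

For the last assertion, compute the $N_k$. Count a guess as made only if the algorithm delivers it within as many steps as there are periods so far. Every stage is then effective, and the argument is unchanged. Q.E.D.

**Remark 1**

The order of the quantifiers matters. In the computable case the model is fixed first, and the algorithm may be written for it with full knowledge of the program that prints the calendar.

**Remark 2**

In the computable case randomization does not help. Suppose a coin-tossing algorithm generates prices with $g_t=O(\eta_t)$ with positive probability. Then, for some $t_0$, it has positive probability of guessing about every date and agreeing with all labels beyond $t_0$. By Lebesgue's density theorem, fixing finitely many tosses raises this probability above $3/4$.

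Given $s$, simulate the remaining tosses until one guess is seen to have probability above $1/4$. The search ends, and it agrees with all labels beyond $t_0$. Reporting the guess as $(1,0)$ or $(0,1)$ gives a computable sequence that violates (6).

## 4. A stationary model

Call a model *stationary* if $l_t=l$ for all $t\ge2$, so that it is specified by finitely many rational numbers. We now let the optimal trajectory itself produce the calendar.

**Theorem 2**

Let $(\eta_t)$ be effectively summable. There is a stationary LP-model with six stocks whose optimal trajectory is unique, rational and computable, and in which every computable $P$ satisfies (i) and (ii) of Theorem 1.

*Proof*

The state is $x=(u,\xi,\kappa)\in R^2\times R^2\times R^2$. Here $u$ is the fishery, $\xi$ is a machine, and $\kappa$ is a clock.

*The machine.* Take a Turing machine that runs for ever and emits the computable calendar of Theorem 1. Each step emits a type determined by the machine's state, and the type is $w$ while the next letter is being computed.

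Write a configuration as two words: the left half of the tape reversed, and the state followed by the right half. A step replaces the first two letters of each word by finite words depending only on these four letters. Regard the letters as digits $0,\dots,r-1$ in base $R=10r$, with blank equal to 0. A configuration becomes a rational point $\xi\in[0,1]^2$.

Index the possible leading letters by $i$. On class $i$ a step emits a type $\omega(i)$ and acts as a rational affine map $H_i$, with diagonal linear part $D_i$. The class lies within $R^{-2}/10$ of its own grid point $z_i\in R^{-2}Z^2$. So the affine functions

$$a_i(\xi)=2R^4(2z_i\cdot\xi-z_i\cdot z_i)$$

satisfy $a_i\ge a_{i'}+1$ on class $i$ for all $i'\ne i$.

All functions below are restricted to the box $|u|,|u'|\le1$, $|\xi|,|\xi'|,|\kappa|,|\kappa'|\le2$. Put

$$f_0=\max_i\{M_1a_i(\xi)+|\xi'-H_i\xi|_1+l^{\omega(i)}(u,u')\}.$$

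Choose the integer $M_1$ so large that term $i$ attains the maximum whenever $\xi$ is in class $i$ and $\xi'=H_i\xi$, whatever $u,u'$ may be. Choose integers

$$M_2>\max_i(M_1|\nabla a_i|+\|D_i\|),\qquad m\ge2\ \text{ with }\ \delta^{m-1}M_2<1,$$

and put $f_j=M_2|\xi'-\xi|_1+l^w(u,u')$ for $j=1,\dots,m-1$.

*The clock.* For points $\kappa_0,\dots,\kappa_{m-1}$, with indices modulo $m$, put

$$d_j(\kappa,\kappa')=\delta^{-1}\kappa_j\cdot(\kappa-\kappa_j)-\kappa_{j+1}\cdot(\kappa'-\kappa_{j+1}).$$

For a regular $m$-gon of radius $1/2$ about the origin and $k\ne j$,

$$d_j(\kappa_k,\kappa_{k+1})=\tfrac14(\delta^{-1}-1)\big(\cos(2\pi(k-j)/m)-1\big)<0.$$

Fix nearby rational points, with $|\kappa_j|\le1$, for which these strict inequalities persist. Define

$$l=\max_j\{M_3d_j(\kappa,\kappa')+|\kappa-\kappa_j|_1+|\kappa'-\kappa_{j+1}|_1+f_j\}. \tag{7}$$

The integer $M_3$ is so large that term $j$ attains the maximum whenever $(\kappa,\kappa')=(\kappa_j,\kappa_{j+1})$.

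*The trajectory.* Define $\bar x$ by $\bar x_0=0$ and, for $t\ge1$, by $u=0$ and clock position $\kappa_{t-1}$. The machine is in its initial configuration at date 1. Period $t\ge2$ has phase $j=t-2 \bmod m$. The machine makes one step in phase 0 and rests otherwise.

Along $\bar x$, the *active term* of period $t$ is term $j$ of (7), with $f_0$ replaced by its term $i$ when $j=0$. The types in the active terms form a calendar $\omega'$. It is the original calendar with waiting periods inserted, so date $s$ has moved to a computable date $\tau(s)\ge s$. In particular, (5) holds for $\omega'$.

*Supporting prices.* Price $u$ by the sequence of Lemma 1 for $\omega'$. Price the clock at $-M_3\kappa_j$ when it stands at $\kappa_j$. Price $\xi$ by a solution of

$$\Xi_{t-1}=\delta(D_i\Xi_t-M_1\nabla a_i)\ \text{ in phase }0,\qquad\Xi_{t-1}=\delta\,\Xi_t\ \text{ otherwise}.$$

Run this recursion backwards through one cycle, starting with $|\Xi_t|\le1$ at the end of a period of phase 0. All values have norm below $M_2$, and the last has norm below $\delta^{m-1}M_2<1$. By compactness there is a solution for all dates with $|\Xi_t|<1$ at the end of each period of phase 0, and $|\Xi_t|<M_2$ always.

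Finally let $l_1(y)=M_4|y-(0,\bar x_1)|_1$ on the box, where the integer $M_4$ exceeds the norm of the price at date 1.

With these prices, the active term minus $q_t\cdot y$ is a constant plus three non-negative parts. The first vanishes only at $u=u'=0$. The second vanishes only at the prescribed clock positions. The third vanishes only when $\xi'=H_i\xi$ in phase 0, or $\xi'=\xi$ in the other phases.

Since $l$ majorizes the active term and equals it along $\bar x$, all gains (1) vanish at $\bar x$. Hence $\bar x$ is optimal. Any optimal trajectory is supported by the same prices, so it agrees with $\bar x$ at dates 0 and 1 and then, by induction, at all dates. Conditions (A1) and (A2) hold.

*The lower bound.* Let $P$ be computable and let $U$ be its fishery component. If only $u,u'$ deviate from $\bar x$ in period $t$, then $l$ equals $l^{\omega'_t}(u,u')$ plus a constant. So $g_t(P)$ is at least the gain of $U$ in the two-stock model with calendar $\omega'$. The same comparison holds for equilibrium price regimes.

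The computable sequence $(U_{\tau(s)})$ satisfies (6). Lemma 2 and (5), applied to $\omega'$, now give (i) and (ii) as before. Q.E.D.

## 5. Sharpness

The purpose of this section is to prove two converses. By (A1) and (A2), every equilibrium price regime satisfies $|P_t|_1\le\beta$, where $\beta=2B/\rho$. By (3), every price sequence satisfies

$$\sum_{t=1}^T\delta^tg_t(P)=\sum_{t=1}^T\delta^tl_t(y_t)+\sum_{t=1}^T\delta^tl_t^*(q_t)-\delta^TP_T\cdot x_T. \tag{8}$$

**Theorem 3**

Let $\eta_t>0$ be rational with $\sum\eta_t=\infty$, and fix $n,B,\rho$. There is one rule which, in every LP-model with these constants, generates prices with $g_t(P)\le\eta_t$ for all $t$ and every optimal $x$. The rule is an algorithm if $(\eta_t)$ is computable.

*Proof*

Given $T$, minimize $\sum_{t\le T}\delta^tl^*_t(q_t)$ over prices with $|P_t|_1\le\beta$. This is a finite rational linear program. Extend a rational solution $Q$ by zeros. Comparing $Q$ with an equilibrium price regime in (8) gives

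$$g_t(Q)\le2B\beta\,\delta^{T-t}\quad\text{for }t\le T.$$

Let $\theta_0=0$ and $\theta_t=\theta_{t-1}+\min\{1,\eta_t/(8B\beta)\}$, so that $\theta_t\to\infty$. For each integer $k\ge0$ only finitely many dates have $\theta_t\le k+2$. Choose $T$ beyond them, and so large that the bound above is at most $\eta_t/2$ at each of them. Call the resulting sequence $Q(k)$.

Define $Q(\theta)$ for real $\theta\ge0$ by linear interpolation, and put $P_t=Q_t(\theta_t)$. By convexity $g_t(Q(\theta_{t-1}))\le\eta_t/2$. The sequence $Q(\theta_{t-1})$ agrees with $P$ at date $t-1$. At date $t$ the two differ by at most $2\beta(\theta_t-\theta_{t-1})$ in the sum norm. In that norm $g_t$ has Lipschitz constant $2B$ with respect to $P_t$. Hence $g_t(P)\le\eta_t$. Q.E.D.

For the case of one stock we need a fact about polygons. These may degenerate to segments or points.

**Lemma 3**

Let $G_1,G_2,\dots$ be compact convex rational polygons. Suppose there is a *path*, that is, a real sequence with $(z_{t-1},z_t)\in G_t$ for all $t$. Then some algorithm that reads the $G_t$ generates a path.

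*Proof*

Let $I_0$ be the first projection of $G_1$. Successively replace $G_t$ by its part with first coordinate in $I_{t-1}$, and let $I_t$ be its second projection. Each $y\in I_t$ then has a non-empty interval $[a_t(y),b_t(y)]\subseteq I_{t-1}$ of predecessors, with $a_t$ convex and $b_t$ concave.

For $T\ge t$, each point of $I_T$ has an interval of ancestors at date $t$. Let $\mu_t^T$ be the smallest right endpoint of these intervals, and $\nu_t^T$ the largest left endpoint. Both are attained, and both are rationals computable from $G_1,\dots,G_T$. Each ancestor interval for $T+1$ contains one for $T$. Thus $\mu_t^T$ is non-decreasing and $\nu_t^T$ is non-increasing in $T$.

*Case 1: for arbitrarily large $t$ there is a $T\ge t$ with $\nu_t^T\le\mu_t^T$.* Then $\nu_t^T$ is an ancestor of every point of $I_T$, and so of every point of each later $I_{T'}$. Search for such pairs with $t_1\le T_1<t_2\le T_2<\dots$. Put $z_{t_k}=\nu_{t_k}^{T_k}$ and fill in the other dates by linear programming.

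*Case 2: there is a $t_0$ with $\mu_t^T<\nu_t^T$ for all $T\ge t\ge t_0$.* Put $J_t^T=[\mu_t^T,\nu_t^T]$. We claim that for $t_0<t\le T$, every point of $J_{t-1}^T$ has a successor, and all its successors lie in $J_t^T$.

Write $J_t^T=[\mu,\nu]$, $a=a_t$ and $b=b_t$. Every ancestor interval at date $t$ meets $[\mu,\nu]$, so

$$\min_{[\mu,\nu]}b\ \le\ \mu_{t-1}^T\ <\ \nu_{t-1}^T\ \le\ \max_{[\mu,\nu]}a.$$

Both extrema are attained at endpoints, and at different ones because $a\le b$. By symmetry suppose that they are $b(\mu)<a(\nu)$. Then $b(\mu)<b(\nu)$ and $a(\mu)<a(\nu)$. Concavity and convexity give

$$b(y)<b(\mu)\ \text{ for }y<\mu,\qquad a(y)>a(\nu)\ \text{ for }y>\nu. \tag{9}$$

Some ancestor interval has right endpoint $\mu$, and the maximum of $b$ on it is $b(\mu)$. Hence $\mu_{t-1}^T=b(\mu)$. Likewise $\nu_{t-1}^T=a(\nu)$. The segment from $(b(\mu),\mu)$ to $(a(\nu),\nu)$ lies in $G_t$ and supplies successors, while (9) excludes successors outside $[\mu,\nu]$. The claim follows.

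The nested intervals $J_{t_0}^T$ either shrink to a point, which can then be computed from the data, or have a rational in common. Start from this point. Move forward by always taking the midpoint of the successors, and backward by taking the midpoint of the predecessors. By the claim the process never stops. The midpoints are continuous piecewise affine functions with rational data, so they can be evaluated to any precision.

The case, the date $t_0$ and the possible rational starting point are a finite amount of information, which we build into the algorithm. Q.E.D.

**Theorem 4**

In every LP-model with $n=1$, some algorithm generates an equilibrium price regime and some algorithm generates an optimal trajectory.

*Proof*

Both tasks ask for a real sequence minimizing a sum $\sum_t\lambda_t(z_{t-1},z_t)$ of rational polyhedral convex functions. For the trajectory take $\lambda_t=\delta^tl_t$. For the prices take $\lambda_t(Q,Q')=\delta^tl_t^*(-Q/\delta,Q')$ on $|Q|,|Q'|\le\beta$, with $Q=0$ if $t=1$. By (8) the minimizers are then the equilibrium price regimes.

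In both cases the domains lie in a fixed square $[-C,C]^2$, and $|\lambda_t|=O(\delta^t)$ on them. Let $v$ be the optimal value and $v_s$ the minimum of the first $s$ terms. We have

$$|v_s-v|=O(\delta^s).$$

For the prices this holds because every finite feasible sequence can be extended. For the trajectory, truncation of an optimal $x$ bounds $v_s$ above. Summing the inequalities $l_t(y)-q_t\cdot y\ge l_t(y_t)-q_t\cdot y_t$ at equilibrium prices, and using (3), bounds it below.

Let $W_0=0$ on $[-C,C]$ and

$$W_t(y)=\min_z\{W_{t-1}(z)+\lambda_t(z,y)\}.$$

Let $Y_t(y)$ be the interval of minimizers. Over any closed interval where $W_t$ is affine, the set of pairs $(z,y)$ with $z\in Y_t(y)$ is a convex polygon. So the endpoints of $Y_t(y)$ are continuous and piecewise affine on $\operatorname{dom}W_t$. Compute a common Lipschitz constant $K_t\ge1$ for these endpoints and for $W_t$, and put $K_0=1$.

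Let $Z_t$ be the interval of values taken at date $t$ by minimizing sequences. On $Z_t$, the function $W_t$ and the convex minimal future cost add up to $v$. Hence $W_t$ is affine on $Z_t$.

For $s\ge t$, let $Z_t^s$ be the set of values at date $t$ of sequences $z_0,\dots,z_s$ with cost at most $v_s+C'\delta^s$. The integer $C'$ is fixed so large that truncations of minimizing sequences qualify. Then $Z_t^s\supseteq Z_t$ is a rational interval computable from the data. On it $W_t\le v+O(\delta^t)$, uniformly in $s$. Coordinatewise limits of qualifying sequences, as $s\to\infty$, are minimizing. By compactness $Z_t^s\to Z_t$.

Consequently the polygons

$$G_t^s=\operatorname{conv}\{(z,y):y\in Z_t^s,\ z\in Y_t(y)\}$$

converge to the convex set $\{(z,y):y\in Z_t,\ z\in Y_t(y)\}$. We can therefore search for an $s$ such that

$$\operatorname{dist}(z,Y_t(y))\le2^{-t}/(K_1\cdots K_t)\quad\text{for all }(z,y)\in G_t^s. \tag{10}$$

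Call this polygon $G_t$. Every minimizing sequence is a path for $(G_t)$, so Lemma 3 generates a path $(z_t)$.

It remains to correct this path. Let $\varphi_t(y)$ be the point of $Y_t(y)$ nearest to $z_{t-1}$. It has Lipschitz constant $K_t$. Put

$$\hat z_t=\lim_{T\to\infty}\varphi_{t+1}\circ\dots\circ\varphi_T(z_T).$$

By (10), the step from $T-1$ to $T$ changes the right side by at most $2^{-T}/K_t$. So $\hat z$ is generated by an algorithm, and $|\hat z_t-z_t|\le2^{-t}/K_t$. Moreover $\hat z_{t-1}\in Y_t(\hat z_t)$ for all $t$. Therefore

$$\sum_{r=1}^t\lambda_r(\hat z_{r-1},\hat z_r)=W_t(\hat z_t)\le W_t(z_t)+2^{-t}\le v+O(\delta^t)+2^{-t},$$

and $\hat z$ is minimizing. Q.E.D.

## 6. Interpretation of results

In the fishery of § 2 the optimal policy is to keep the escapement constant, and suitable prices make every short-sighted manager content with it. The difficulty lies wholly in announcing those prices. A planner with a computer can always hold the manager's gain below $1/(t\log(t+1))$. For a suitable computable calendar, no program holds it below any constant multiple of $1/(t\log^2(t+1))$.

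These are worst-case statements about current values. The discounted sum of the gains can be made as small as desired by solving one long finite horizon program.

The obstruction comes from non-uniqueness of prices, and hence from the kinks that Flåm argued are natural when profits come from linear programs. If the equilibrium price regime is unique, the sets $Z_t^s$ shrink to points in any dimension, and an algorithm generates it. Strict convexity is no remedy. Adding $z\cdot z+z'\cdot z'$ to each cost in § 2 leaves the equilibrium price regimes unchanged.

The roles of prices and stocks can also be exchanged. Take the computable calendar of Theorem 1. On the box $[-2,2]^4$, let $l_1=0$ and let $l_t$ be the sum norm distance to $G_{\omega_t}$. In this LP-model $P=0$ is an equilibrium price regime. The optimal trajectories satisfy $(x_{t-1},x_t)\in G_{\omega_t}$ for $t\ge2$, so by Lemma 2 and (6) none is computable. Thus the feasibility requirement in Flåm's Remark 1 may be impossible to meet by computation even when the prices are known, and both halves of Theorem 4 fail for two stocks.

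## 7. Conclusions

For LP-models the existence of equilibrium prices can be strengthened to computability from the data when there is one stock, but not when there are two. With two stocks, the tolerances that countably many rules can guarantee are exactly those with a divergent sum. We do not know the least number of stocks for which Theorem 2 holds.

The closest earlier results belong to computable analysis. A non-empty convex subset of $R^n$ whose complement is effectively open contains a computable point (Le Roux and Ziegler 2008). This fails in infinite dimensions, as does the computable Hahn–Banach theorem; see Neumann (2015) and Metakides, Nerode and Shore (1985). Richter and Wong (1999) gave an exchange economy with no computable equilibrium, based on the non-computability of fixed points.

Those examples have infinitely many freely accessible coordinates, or data known only by approximation. Here every period is an exactly given finite linear program, and consecutive periods share just two numbers. Every finite truncation has rational prices. To our knowledge, neither the dividing line between one and two stocks, nor the summability threshold, nor a stationary example has been given before.

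A second group of results excludes a single method for a whole class of instances. It includes Lee, Boche and Kutyniok (2023) on linear programs with real coefficients, Löfberg (2026) on undecidability in predictive control, and the non-existence of forecast horizons under multiple optima; see Bean and Smith (1984) and Cheevaprawatdomrong et al. (2007). Results of this kind leave open whether each instance has an algorithm of its own. For equilibrium prices, Theorems 1, 2 and 4 answer that question.

Several tools are borrowed. The calendar is built by the finite injury method of Friedberg (1957) and Muchnik. Remark 2 is the usual majority vote argument; compare Jockusch and Soare (1972). The planar encoding of a Turing machine follows Moore (1990) and Koiran, Cosnard and Garzon (1994). Enforcing prescribed dynamics by heavy discounting goes back to Boldrin and Montrucchio (1986). The blending of finite horizon solutions in Theorem 3 is related to the averaging method of Lin et al. (2012).
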